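# Exact Convergence Analysis of Kernel Based Large-margin Unified Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-margin unified machines (LUMs) were designed to move gradually from soft classification, at $p=0$, through distance-weighted discrimination (DWD), to the support vector machine (SVM), at $p=\infty$. We prove that for smooth nonparametric problems the transition is not gradual. In every dimension $d$, and for Sobolev kernels of every integer order $k>d/2$, each LUM with $p>0$ is asymptotically the same classifier as the SVM after an explicit rescaling of the regularization parameter. Their disagreement is negligible compared with their excess misclassification error. We identify the common classifier as a local vote with a universal equivalent kernel and obtain an exact expansion of its error. This gives the rate $m^{-4/(d+4)}$, with a constant independent of the loss. The machine with $p=0$ behaves differently and attains $m^{-6/(d+6)}$ when $k\ge2$. The proofs use an obstacle problem in a thin layer around the Bayes boundary.

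**Keywords:** LUMs, DWD, exact asymptotics, equivalent kernel, obstacle problem

**AMS Subject Classification Numbers.** 68Q32, 62G20, 62H30, 49J40

## 1 Introduction

This paper asks how much the choice of a LUM loss affects a kernel classifier when the sample is large.

Let $X=\mathbb R^d/\mathbb Z^d$ and $Y=\{-1,1\}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $P$ on $X\times Y$. Write $\eta(x)=P(y=1|x)$, let $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$, and let $f_c=\mathrm{sgn}(2\eta-1)$ be the Bayes rule. Liu, Zhang and Wu [11] introduced the following losses.

**Definition 1.** For $0\le p\le\infty$ and $0<q\le\infty$, put $a=p/(1+p)$ and
$$V(t)=\begin{cases}1-t,&t<a,\\[2pt] \frac1{1+p}\Big(\frac{q}{(1+p)t-p+q}\Big)^q,&t\ge a.\end{cases}$$
Infinite values of the parameters are understood as limits.

Thus $p=\infty$ gives the hinge loss, with $a=1$, and $p=q=1$ gives DWD [13, 21], with $a=1/2$.

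Fix an integer $k>d/2$. Let $K$ be the periodic Matérn kernel whose reproducing kernel Hilbert space is $\mathcal H_K=H^k(X)$, with $\|f\|_K^2=\langle(1-\Delta)^kf,f\rangle$. The kernel based LUM is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Wang and Zou [21] proved that kernel DWD is consistent, and found experimentally that its accuracy is close to that of the SVM. Fan and Xiang [4] obtained rates for kernel based LUMs, with exponents at most $q/(2(q+1))$. Their analysis bounds the surrogate risk and then applies a comparison theorem [5], as do the analyses of the SVM in [1, 12, 19]. Minimax rates for spectral kernel classifiers appear in [10]. Upper bounds of this kind cannot tell us which of two losses classifies better.

Exact expansions of the excess error are known for kernel density rules [7] and nearest neighbour rules [17], which are explicit functions of the sample. For margin methods, precise asymptotics are available for linear classifiers [8, 9] and for kernel machines whose regularization parameter has a positive limit [6]. We know of no published expansion of the excess error of (1.1) with $\lambda\to0$.

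We give such an expansion for every $p>0$. It shows that a LUM with parameter $\lambda$ and the SVM with parameter $a\lambda$ make asymptotically the same mistakes on the same sample. The description by an equivalent kernel follows the spirit of Silverman's theorem for smoothing splines [18], although here the estimator is nonlinear and its target is discontinuous.

The proof borrows the sensitivity theory of variational inequalities and its curvature term [2, 14], Minty's monotonicity argument [15], Budan–Fourier counting for splines [3], and an extremal function of Beurling and Vaaler [20].

## 2 Key Properties and Main Results

### 2.1 Properties of LUM Loss

The following facts come from differentiating $V$.

**Lemma 1.** *For $p>0$, let $b(r)=1+\partial V(ar)$. This is a monotone graph with values in $[0,1]$. It vanishes for $r<1$ and tends to $1$ as $r\to\infty$. If $p=\infty$, then $b(1)=[0,1]$ and $b(r)=1$ for $r>1$. If $p<\infty$, then $b$ is continuous, and on each interval $[1,M]$ its derivative lies between two positive constants.*

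So the loss is linear while $|f/a|<1$, and a restoring force appears beyond this range. Near the Bayes boundary the signal is weak, and every such force will act like the rigid constraint $|f/a|\le1$.

### 2.2 Limit Profile and Equivalent Kernel

Consider the one-dimensional problem of minimizing
$$I(F)=\frac12\int_{\mathbb R}(F^{(k)})^2\,dr+\int_{\mathbb R}\big(|r|-rF(r)\big)\,dr\quad\text{subject to }|F|\le1.\tag{2.1}$$
Its optimality condition is
$$(-1)^kF^{(2k)}=r-\mu,\tag{2.2}$$
where the positive and negative parts of the measure $\mu$ are supported in $\{F=1\}$ and $\{F=-1\}$. Points with $|F|=1$ are called *contacts*. Lemmas 2, 3 and 6 are proved in the Appendix.

**Lemma 2.** *Problem (2.1) has a unique minimizer $F$. It is odd, positive on $(0,\infty)$, and satisfies $F'(0)>0$ and $F^{(k+1)}\in L^2$. There is $L\in(0,\infty]$ such that $F=1$ on $[L,\infty)$ and the contacts $r_j$ in $(-L,L)$ are isolated. At each of them $F''(r_j)\ne0$ and*
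$$\gamma_j:=-\mu(\{r_j\})/F''(r_j)>0.$$
*For $k\le2$ there are no contacts in $(-L,L)$.*

Let $S=\{\xi\in\mathbb R^d:|F(\xi_1)|=1\}$ and
$$\mathfrak a(v,\varphi)=\int_{\mathbb R^d}\nabla^kv\cdot\nabla^k\varphi+\sum_j\gamma_j\int_{\xi_1=r_j}\partial_1v\,\partial_1\varphi .$$
Let $\mathcal V$ consist of the $v\in H^k(\mathbb R^d)$ that vanish on $S$ and have $\mathfrak a(v,v)<\infty$. Let $\mathcal V_0$ consist of its members with compact support in $\{|\xi_1|<L\}$. For a small constant $\theta>0$, put
$$\chi(\xi)=e^{-\theta\sqrt{1+|\xi|^2}},\qquad\|v\|^2=\sum_{j\le k}\int\chi|\nabla^jv|^2,\qquad\|\ell\|_*=\sup_{\|v\|\le1}\ell(\chi v).$$

**Lemma 3.** *There is a unique $\Phi\in\mathcal V$ with $\mathfrak a(\Phi,\varphi)=\varphi(0)$ for all $\varphi\in\mathcal V$. It is continuous, exponentially decaying, even in $\xi_1$ and radial in the other coordinates, and $\int\Phi=F'(0)$.*

*For small $\theta$, we have $\|\Phi/\chi\|<\infty$, and the following holds. If $\|v\|+\|\ell\|_*<\infty$, $v=0$ on $S$, and $\mathfrak a(v,\cdot)=\ell$ on $\mathcal V_0$, then $v(0)=\ell(\Phi)$.*

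**Definition 2.** The *equivalent kernel* is $W=\Phi/F'(0)$. Its second moments are $\omega_1=\int\xi_1^2W$ and $\omega_2=\int\xi_2^2W$, with $\omega_2=0$ if $d=1$.

The kernel $W$ depends only on $k$ and $d$. For $k=d=1$, it is the triangular kernel on $[-L,L]$, where $L^3=3$. For $k=2$, we have $L^5=45$, and the marginal of $W$ in $\xi_1$ is $L^{-1}(1-|\xi_1|/L)_+^2(1+2|\xi_1|/L)$. In both cases $\omega_1>0$.

### 2.3 Main Results

**Assumption 2.1.** The measures $P(dx,y=\pm1)$ have positive $C^2$ densities $\rho_\pm$. Their difference $G=\rho_+-\rho_-$ has a nonempty zero set $\Gamma$, and $s:=|\nabla G|>0$ on $\Gamma$.

This assumption is in force throughout. Put $\rho=\rho_++\rho_-$ and $n=\nabla G/s$. Measure the disagreement of two classifiers by
$$\mathrm{dis}(\mathcal C,\mathcal C')=\int_{\mathcal C\ne\mathcal C'}|2\eta-1|\,dP_X=\int_{\mathcal C\ne\mathcal C'}|G|\,dx.$$
Then $\mathrm{dis}(\mathcal C,f_c)=\mathcal R(\mathcal C)-\mathcal R(f_c)$. We first state a special case of the main theorem.

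**Theorem 1.** *Fix $c>0$, and train each LUM with $p>0$ using $\lambda=c\,a^{-1}m^{-(2k+1)/(d+4)}$. There is $C^*\in(0,\infty)$, independent of $p$ and $q$, such that*
$$m^{4/(d+4)}\,\mathbf E\big[\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)\big]\to C^*.$$
*Any two of these machines, trained on the same sample, satisfy*
$$m^{4/(d+4)}\,\mathbf E\,\mathrm{dis}(\mathrm{sgn}f_{\mathbf z},\mathrm{sgn}\tilde f_{\mathbf z})\to0.$$

For the general statement, put
$$\varepsilon=(2a\lambda)^{1/(2k+1)},\qquad w(x)=\varepsilon\,s(x)^{-1/(2k+1)}\quad(x\in\Gamma).$$
At $x\in\Gamma$, form the local vote
$$\widehat G(x)=\frac1{m\,w(x)^d}\sum_iy_i\,W\Big(\frac{x_i-x}{w(x)}\Big).$$
Here the first coordinate axis points along $n(x)$, and the sum includes all periodic copies of the sample. In a fixed tubular neighbourhood of $\Gamma$, define
$$\mathcal C_W\big(x+rn(x)\big)=\mathrm{sgn}\big(s(x)r+\widehat G(x)\big).$$
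Elsewhere let $\mathcal C_W=f_c$. This classifier depends on the loss and on $\lambda$ only through $a\lambda$.

**Theorem 2.** *Let $0<p\le\infty$ and $0<q\le\infty$. Suppose that, for some $c>0$,*
$$m^{-1/(d+2)+c}\le\varepsilon\le m^{-c}.\tag{2.3}$$
*Put $\Delta_m=\varepsilon^4+(m\varepsilon^d)^{-1}$. Then*
$$\mathbf E\,\mathrm{dis}(\mathrm{sgn}f_{\mathbf z},\mathcal C_W)=o(\Delta_m)\tag{2.4}$$
*and*
$$\mathbf E\,\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)=A\varepsilon^4+\frac{B}{m\varepsilon^d}+o(\Delta_m).\tag{2.5}$$
*The constants are the surface integrals*
$$A=\frac18\int_\Gamma\frac{\big(\omega_1\partial_n^2G+\omega_2(\Delta G-\partial_n^2G)\big)^2}{s^{1+4/(2k+1)}},\qquad B=\frac{\|W\|_{L^2}^2}2\int_\Gamma\frac{\rho}{s^{1-d/(2k+1)}}.$$

The linear comparison theorem cannot give (2.5). Proposition 2 below shows that $|f_{\mathbf z}|\le a/2$ on most of a layer of width comparable to $\varepsilon$. The expected excess surrogate risk is therefore at least of order $\varepsilon^2$, which exceeds $\Delta_m$ by a power of $m$.

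The condition $p>0$ is essential.

**Theorem 3.** *Let $p=0$, $0<q\le\infty$, $k\ge2$ and $\rho_\pm\in C^\infty$. With $\lambda=m^{-2k/(d+6)}$,*
$$\mathbf E\,\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)=O(m^{-6/(d+6)}).$$

Whenever $A>0$, this is polynomially faster than every machine with $p>0$, for every $\lambda$ in the range (2.3). For $k=2$ the condition $A>0$ is generic, because $\omega_1>0$.

## 3 Error Analysis

Constants may depend on $P,V,k,d$ and the exponent $c$ in (2.3). They do not depend on $m$ or on the base point $x_0$ used below. An event is *overwhelming* if its complement has probability $O(m^{-N})$ for every $N$. Put $T=(\log m)^2$.

### 3.1 Sample Error and Localization

The optimality condition for (1.1) is
$$2\lambda(1-\Delta)^kf_{\mathbf z}=\frac1m\sum_iy_i\alpha_i\delta_{x_i},\qquad\alpha_i\in-\partial V(y_if_{\mathbf z}(x_i)).$$
Choose a base point $x_0$, an orthonormal frame and a small length $h$. Lift everything periodically to $\mathbb R^d$, and use the coordinates $\xi=(x-x_0)/h$. For a function $e(\xi,y)$, or for numbers attached to the sample points, write
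$$Q[e]=\frac1{mh^d}\sum_ie(\xi_i,y_i)\delta_{\xi_i}.$$
The optimality condition becomes
$$2\lambda h^{-2k}(h^2-\Delta)^kf_{\mathbf z}=Q[y\alpha].\tag{3.1}$$

Let $e$ be deterministic, with $|e|\le1$, and let $mh^d\ge1$. Then $\mathbf EQ[e]$ has density $\sum_y\rho_y(x_0+h\xi)e(\xi,y)$. Sobolev embedding gives $\|\delta_\xi\|_*\lesssim\chi(\xi)^{1/2}$. So $Q[e]$ is a sum of independent vectors in a Hilbert space, and both their norms and the sum of their second moments are $O((mh^d)^{-1})$.

Bernstein's inequality in Hilbert space [16] says that a sum of independent centered vectors, with norms at most $M$ and total variance at most $v$, exceeds $t$ in norm with probability at most $2\exp(-t^2/(2v+2Mt/3))$. Hence
$$\mathrm{Prob}\big\{\|Q[e]-\mathbf EQ[e]\|_*>t\,(mh^d)^{-1/2}\big\}\le Ce^{-t/C}.\tag{3.2}$$
For fixed $\zeta\in C_c^\infty$ and $k'>d/2$, adding variances gives
$$\mathbf E\big\|\zeta\,(Q[e]-\mathbf EQ[e])\big\|^2_{H^{-k'}}\lesssim\frac1{mh^d}\int_{\mathrm{supp}\,\zeta}\sum_ye(\xi,y)^2\,d\xi.\tag{3.3}$$

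Divide each unit lattice cube $E$ into equal small cubes, called *cells*. Since $H^k$ embeds into a Hölder space, their size can be fixed, depending only on $k$ and $d$, so that
$$\|v\|_{H^k(E)}^2\lesssim\int_E|\nabla^kv|^2+\sum_{C\subset E}\min_C|v|^2 .$$
Indeed, replacing $|v|$ by its minimum on each cell changes its $L^2$ norm by a small multiple of $\|v\|_{H^k(E)}$. Poincaré's inequality carries this estimate across a slab of fixed width. For each fixed $R_0$, uniformly in $\theta\le1$, we obtain
$$\|v\|^2\lesssim\int\chi|\nabla^kv|^2+\sum_{C\subset\{|\xi_1|\ge R_0\}}\big(\min_C\chi\big)\min_C|v|^2.\tag{3.4}$$
The same holds for any weight whose logarithm has bounded gradient.

**Lemma 4.** *Let $|D|\le C_0$, $\|D\|<\infty$, $h\le1$, and*
$$(h^2-\Delta)^kD+\nu=\ell,$$
*where $\nu$ is a measure of polynomial growth. Suppose that $(D\nu)^-(C)\le\sigma^2$ for every cell. Suppose also that*
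$$(D\nu)^+(C)\ge c_0\min_C|D|^2-\sigma^2$$
*for every cell in $\{|\xi_1|\ge R_0,\ |\xi|\le T/2\}$. If $\theta$ is small enough in terms of $c_0,R_0,k,d$, then*
$$\|D\|^2+|\nu(\chi D)|\lesssim\sigma^2+\|\ell\|_*^2+e^{-\theta T/4}.$$

*Proof.* Test the equation with $\chi D$. All derivatives of $\chi$ of positive order are $O(\theta\chi)$, so
$$\int\chi|\nabla^kD|^2+\nu(\chi D)\le\|\ell\|_*\|D\|+C\theta\|D\|^2.$$
Apply (3.4) and the hypotheses, using $|D|\le C_0$ on the remote cells. The left side is at least $c'\|D\|^2-C_\theta(\sigma^2+e^{-\theta T/4})$, with $c'$ independent of $\theta$. Choosing $C\theta<c'/2$ bounds $\|D\|$. The display then bounds $\nu(\chi D)$ from above, and the first hypothesis bounds it from below. □

### 3.2 Estimates Away from the Boundary

**Lemma 5.** *Let $p\ge0$, $\lambda\to0$ and $m\lambda^{d/(2k)}\ge m^{c'}$ for some $c'>0$. Then $\|f_{\mathbf z}\|_\infty\le C$ on an overwhelming event.*

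*Proof.* By Chernoff's inequality, on an overwhelming event every cube of side between a fixed multiple of $\lambda^{1/(2k)}$ and $1$ contains a number of points of each label comparable to $m$ times its volume.

Suppose $M=\|f_{\mathbf z}\|_\infty=|f_{\mathbf z}(x_0)|\ge1$, and take $h^{2k}=2\lambda M$. Comparison with $f=0$ in (1.1) gives $M\lesssim\lambda^{-1/2}$, so $h\to0$. By (3.1), $D=f_{\mathbf z}/M$ solves the equation of Lemma 4 with $\nu=-Q[y\alpha]$ and $\ell=0$.

Convexity gives $t|V'(t)|\le V(0)-V(t)\le1$ for $t\ge0$, while $V'=-1$ for $t<0$. Hence
$$-y_i\alpha_iD(\xi_i)\ge(y_iD(\xi_i))_--1/M.$$
Both labels occur in every cell in the stated proportions, and $|D|\le1$. So Lemma 4 applies with $\sigma^2\asymp1/M$. It gives $1=D(0)^2\lesssim1/M+o(1)$. □

Until the proof of Theorem 3, assume the hypotheses of Theorem 2. They imply those of Lemma 5. Put
$$U=f_{\mathbf z}/a,\qquad\beta_i=1-\alpha_i\in b(y_iU(x_i)),\qquad\tau=\varepsilon+(m\varepsilon^{d+2})^{-1/2}.$$
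Then $\tau$ is polynomially small in $m$, and $\Delta_m\asymp\varepsilon^2\tau^2$.

**Proposition 1.** *There is a constant $R$ such that, on an overwhelming event, $\mathrm{sgn}f_{\mathbf z}=f_c$ wherever $|G|\ge R\varepsilon$.*

*Proof.* By symmetry, suppose $G_0=G(x_0)\ge R\varepsilon$, where $R\ge1$. Take $h^{2k}=\varepsilon^{2k+1}/G_0$. Then $\lambda^{1/(2k)}\lesssim h\le\varepsilon$ and $G_0^2h^d\ge\varepsilon^{d+2}$.

Let $\beta^\circ=G_0/\rho_+(x_0)$ for $y=1$, and $\beta^\circ=0$ for $y=-1$. Choose $U^\circ\ge1$ with $G_0/\rho_+(x_0)\in b(U^\circ)$. It is bounded because $\rho_-$ is bounded below. Then $D=U-U^\circ$ solves the equation of Lemma 4 with
$$\nu=G_0^{-1}Q[y(\beta-\beta^\circ)],\qquad\ell=G_0^{-1}Q[y(1-\beta^\circ)]-h^{2k}U^\circ.$$
Monotonicity gives $D\nu\ge0$. By Lemmas 1 and 5, $|\beta_i-\beta^\circ|\gtrsim G_0|D(\xi_i)|$ whenever $y_i=1$. The cell counts from Lemma 5 now verify the hypotheses of Lemma 4 with $\sigma=0$.

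The first term of $\ell$ has mean density $O(h|\xi|/G_0)=O(|\xi|/R)$. By (3.2), its fluctuation is $O(T\tau)$ on an overwhelming event. Therefore $|D(0)|\le C/R+o(1)<1/2$ for large $R$.

Apply this on a net of polynomial size. The Hölder constant of $U$ is $O(\lambda^{-1/2})$, so the conclusion extends to all $x_0$. □

### 3.3 Linearization in the Boundary Layer

Fix $x_0\in\Gamma$. Take $h=w=w(x_0)$, with the first axis along $n(x_0)$, and put $\kappa=\rho_+(x_0)/(sw)\asymp1/\varepsilon$. We compare $U$ with a one-dimensional profile that still depends on the loss.

**Lemma 6.** *There are an odd function $F_\kappa$, equal to $\mathrm{sgn}$ outside $(-T,T)$, and a selection $\beta_\kappa(r)\in b(F_\kappa(r))$, equal to zero there, such that*
$$(-1)^kF_\kappa^{(2k)}=r-\mu_\kappa\ \text{ on }(-T,T),\qquad\mu_\kappa(r)=\kappa\big(\beta_\kappa(r)-\beta_\kappa(-r)\big).$$
*They have the following properties.*

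*(i) $F_\kappa^{(k)}$ is bounded in $L^2$. Moreover, $F_\kappa\to F$ uniformly on $\mathbb R$, in $C^{2k-2}_{\rm loc}$, and in $C^1$ near $0$. Also $\mu_\kappa\to\mu$ weakly on bounded intervals.*

*(ii) For large $m$, $\mu_\kappa\ge0$ on $(0,T)$, and $\mu_\kappa([r,r+1])\lesssim1+r$ for $0\le r\le T-2$. For each fixed length there is $R_0$ such that intervals of that length in $[R_0,T/2]$ have mass at least $1$.*

*(iii) Let $J\subset(0,T/2]$ be an interval of fixed length whose middle third has $\mu_\kappa$-mass bounded below. There is a sequence $o_m\to0$ such that, for fixed $M$ and $\tau/T\le\delta\le M$,*
$$\kappa\int_J|b(F_\kappa\pm\delta)-\beta_\kappa|\gtrsim\frac{\delta}{\delta+o_m}.$$

Put $D=U-F_\kappa(\xi_1)$ and $\beta^\circ(\xi,y)=\beta_\kappa(y\xi_1)$. Since $2a\lambda=sw^{2k+1}$, equation (3.1) becomes
$$(w^2-\Delta)^kD+\nu=\ell,\tag{3.5}$$
where
$$\nu=\frac{Q[y(\beta-\beta^\circ)]}{sw},\qquad\ell=\frac{Q[y(1-\beta^\circ)]}{sw}-(w^2-\Delta)^kF_\kappa .$$
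Again $D\nu\ge0$ by monotonicity.

**Proposition 2.** *All moments of $\|\ell\|_*/\tau$ are bounded. On an overwhelming event,*
$$\|D\|^2+\nu(\chi D)\lesssim\tau^2+\|\ell\|_*^2.$$

*Proof.* We have $\rho_+(x_0)=\rho_-(x_0)$. So on $|\xi|\le T/2$,
$$\mathbf E\ell=\Big(\frac{G(x_0+w\xi)}{sw}-\xi_1\Big)+O(w|\xi|)\,|\mu_\kappa(\xi_1)|+O\big(w^2(1+|\xi|)\big).\tag{3.6}$$
The last term comes from the lower order derivatives of $F_\kappa$, which are bounded in the proof of Lemma 6. The first term is $O(w|\xi|^2)$. Outside this ball all terms are polynomially bounded, and $\chi$ makes their contribution smaller than any power of $m$. Hence $\|\mathbf E\ell\|_*\lesssim w$. Together with (3.2), this proves the first assertion.

Consider a box $C$ of fixed size in $\{|\xi|\le T/2\}$ whose first side $J$ satisfies Lemma 6(iii). If $\min_C|D|>\delta$, then $D$ has constant sign on $C$. At every positively labelled point of $C$ we then have
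$$|\beta_i-\beta^\circ|\ge|b(F_\kappa\pm\delta)-\beta_\kappa|,$$
with the sign of $D$.

The right side is a deterministic function with values in $[0,1]$. Its sum over these points has expectation $\gtrsim mw^{d+1}\delta/(\delta+o_m)$, which exceeds a positive power of $m$. Apply Chernoff's inequality for both signs and all dyadic $\delta\in[\tau/T,M]$. On an overwhelming event,
$$\min_C|D|>\delta\quad\Longrightarrow\quad(D\nu)(C)\gtrsim\frac{\delta^2}{\delta+o_m}.\tag{3.7}$$
For $\xi_1<0$, use the negative labels instead. By Lemma 6(ii), (3.7) applies to all cells required in Lemma 4, and by Lemma 5, $D$ is bounded. So Lemma 4 applies with $\sigma\lesssim\tau/T$. □

The next step removes all dependence on the loss.

**Proposition 3.** *For each $x_0\in\Gamma$,*
$$D(0)=F'(0)\,\frac{\widehat G(x_0)}{sw}+o_P(\tau).$$

*Proof.* **Step 1. Compactness.** We first prove that $D(0)-\ell(\Phi)=o_P(\tau)$.

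Use Proposition 2, (3.6), and (3.3) with $d/2<k'<k$. They give events of probability arbitrarily close to one on which $\ell/\tau$ is bounded in $\|\cdot\|_*$ and lies in a fixed compact subset of $H^{-k}_{\rm loc}$. Intersect them with the event of Proposition 2.

Below we use (3.7) for countably many fixed boxes, and we use countably many convergences in probability. By a diagonal argument, we may remove events of probability $o(1)$ so that each of these holds eventually, or uniformly, on what remains. It then suffices to treat an arbitrary sequence of samples from the remaining events.

Pass to a subsequence along which

- $\ell/\tau\to\ell_\infty$ strongly in $H^{-k}_{\rm loc}$;
- $D/\tau\to v$ weakly in $H^k_{\rm loc}$ and locally uniformly.

Then $\|v\|+\|\ell_\infty\|_*<\infty$. By (3.5), $\nu/\tau$ converges weakly in $H^{-k}_{\rm loc}$ to
$$\nu_\infty=\ell_\infty-(-\Delta)^kv.$$
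On a compact set disjoint from $S$, both $|U|$ and $|F_\kappa|$ are eventually less than $1$. So $\nu_\infty$ is supported in $S$.

Let $0\le\zeta\in C_c^\infty$, and test (3.5) with $\zeta D/\tau^2$. The term $\int\zeta|\nabla^k(D/\tau)|^2$ is weakly lower semicontinuous, and the other terms not involving $\nu$ converge. Therefore
$$\limsup\tau^{-2}\nu(\zeta D)\le\nu_\infty(\zeta v).\tag{3.8}$$

**Step 2. The limit vanishes on $S$.** By Lemma 2 and (2.2), the support of $\mu$ is the whole contact set. Suppose that $v$ is nonzero at a point of $S$. Then $|D|\gtrsim\tau$ on a small rational box around that point, and Lemma 6(iii) applies to this box. By (3.7), $\tau^{-2}\nu(\chi D)\to\infty$. This contradicts Proposition 2.

**Step 3. Isolated contacts.** This step is needed only for $k\ge3$. Let $\Pi=\{\xi_1=r_j\}$. Take $\zeta\ge0$ supported so close to $\Pi$ that $F'$ has no other zero there. For $\psi$ in a countable dense subset of $C_c^\infty(\mathbb R^d)$, define
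$$F^\psi(\xi)=F_\kappa(\xi_1+\tau\psi(\xi)),\qquad\beta^\psi(\xi,y)=\beta_\kappa\big(y(\xi_1+\tau\psi(\xi))\big),$$
and let $\nu^\psi=(sw)^{-1}Q[y(\beta^\psi-\beta^\circ)]$. Since $\beta^\psi\in b(yF^\psi)$, monotonicity gives
$$(\nu-\nu^\psi)\big(\zeta(U-F^\psi)\big)\ge0.\tag{3.9}$$
Because $2k-2\ge k+1$, Lemma 6(i) shows that $(F^\psi-F_\kappa)/\tau\to\psi F'$ strongly in $H^k_{\rm loc}$.

We claim that $\nu^\psi/\tau$ converges strongly in $H^{-k}_{\rm loc}$ to the functional
$$\varphi\mapsto-\int\partial_1(\psi\varphi)\,d\mu(\xi_1)\,d\xi_2\cdots d\xi_d.\tag{3.10}$$
Locally $\int(\beta^\psi-\beta^\circ)^2=O(1/\kappa)$, so the fluctuation tends to zero in probability by (3.3). The mean is a difference quotient of $\mu_\kappa$, multiplied by density ratios that tend to $1$ in $C^2_{\rm loc}$. Changing variables in $\xi_1$ moves the difference quotient onto $\varphi$. On lines parallel to the first axis, the $C^{1,1/2}$ norm of $\varphi$ is square integrable over the other coordinates, with integral $\lesssim\|\varphi\|_{H^k}^2$. The weak convergence of $\mu_\kappa$ is uniform on bounded subsets of $C^{1/2}$. This proves the claim.

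Put $v'=\psi F'$. If $\varphi$ is supported near $\Pi$ and vanishes on it, then (3.10) equals $\gamma_j\int_\Pi\partial_1v'\,\partial_1\varphi$. Divide (3.9) by $\tau^2$ and use (3.8). We obtain
$$\nu_\infty\big(\zeta(v-v')\big)\ge\gamma_j\int_\Pi\partial_1v'\;\partial_1\big(\zeta(v-v')\big).\tag{3.11}$$

Near $\mathrm{supp}\,\zeta$, the functions $\psi F'$ are dense among the $H^k$ functions vanishing on $\Pi$. Indeed, smooth functions $\varphi$ vanishing on $\Pi$ are dense. For these, $\varphi/F'$ has $2k-3\ge k$ bounded derivatives, since $F''(r_j)\ne0$ and $F^{(2k-1)}$ is locally bounded.

We may therefore take $v'=v\mp t\varphi$ in (3.11), where $\varphi$ vanishes on $\Pi$ and $\zeta=1$ on its support. Dividing by $t$ and letting $t\downarrow0$ gives
$$\nu_\infty(\varphi)=\gamma_j\int_\Pi\partial_1v\,\partial_1\varphi.$$

**Step 4. Conclusion.** A partition of unity now shows that $\mathfrak a(v,\cdot)=\ell_\infty$ on $\mathcal V_0$. By Lemma 3,
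$$v(0)=\ell_\infty(\Phi)=\lim\ell(\Phi)/\tau.$$
Hence $D(0)-\ell(\Phi)=o_P(\tau)$.

It remains to evaluate $\ell(\Phi)$. The term $\xi_1$ in (3.6) contributes zero by symmetry. The term containing $|\mu_\kappa|$ contributes $o(w)$, because $\Phi$ is continuous, decays exponentially and vanishes on $S$. The fluctuation of $(sw)^{-1}Q[y\beta^\circ](\Phi)$ has variance $O(\tau^2/\kappa)$. What remains is
$$(sw)^{-1}Q[y](\Phi)=F'(0)\,\widehat G(x_0)/(sw).\qquad\square$$

### 3.4 Proofs of the Main Results

**Proof of Theorem 2.** Taylor's formula, the symmetries of $W$ and $G(x_0)=0$ give
$$\mathbf E\widehat G=\frac{w^2}2\big(\omega_1\partial_n^2G+\omega_2(\Delta G-\partial_n^2G)\big)+o(w^2),\qquad\mathrm{Var}\,\widehat G=\frac{\rho\|W\|_{L^2}^2+o(1)}{mw^d}.\tag{3.12}$$
By (3.2), all moments of $\widehat G/(w\tau)$ are bounded.

By Proposition 1, we need to examine $f_{\mathbf z}$ only on the normal segments $x_0+wr\,n(x_0)$, $|r|\le R'$, for a constant $R'$. On these segments $F_\kappa(r)/r$ is bounded below by a positive constant, by Lemmas 2 and 6. So $\mathrm{sgn}\,U\ne\mathrm{sgn}\,r$ is possible only if $|r|\lesssim\|D\|$.

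For $|r|=O_P(\tau)$, the Hölder continuity of $D$ and Proposition 3 give
$$U=F'(0)\Big(r+\frac{\widehat G(x_0)}{sw}\Big)+o_P(\tau),$$
uniformly in $r$. Hence the set of $r$ at which $\mathrm{sgn}f_{\mathbf z}$ and $\mathcal C_W$ differ has length $o_P(\tau)$. It lies in $|r|\lesssim\|D\|+|\widehat G|/w$.

The integral of $|G|$ over this part of the normal is thus $o_P(\varepsilon^2\tau^2)$. On an overwhelming event it is also at most $C(\varepsilon^2\|D\|^2+\widehat G^2)$. The moment bounds, which are uniform in $x_0$, allow us to take expectations and then integrate over $\Gamma$. This proves (2.4).

Along a normal, $\mathcal C_W$ differs from $f_c$ on an interval of length $|\widehat G|/s$, truncated to the tubular neighbourhood. There $|G|$ is asymptotic to $s$ times the distance to $\Gamma$, and the Jacobian tends to $1$. Therefore
$$\mathbf E\,\mathrm{dis}(\mathcal C_W,f_c)=\int_\Gamma\frac{\mathbf E\widehat G^2}{2s}+o(\Delta_m).$$
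Substituting (3.12) and using (2.4) gives (2.5). □

**Proof of Theorem 1.** All these machines have the same $\varepsilon=(2c)^{1/(2k+1)}m^{-1/(d+4)}$, and hence the same classifier $\mathcal C_W$. Apply (2.5), noting that $B>0$. Then apply (2.4) and the triangle inequality. □

**Proof of Theorem 3.** Now put $b=1+V'$ and $h^{2k}=2\lambda$, so that $(mh^d)^{-1/2}\asymp h^3$. Let $f^\circ$ be a bounded deterministic reference function. Then $D=f_{\mathbf z}-f^\circ$ solves the equation of Lemma 4 with
$$\nu=Q[y(b(yf_{\mathbf z})-b(yf^\circ))],\qquad\ell=Q[y(1-b(yf^\circ))]-(h^2-\Delta)^kf^\circ.$$
The function $b(r)-b(-r)$ has derivative bounded below on bounded intervals. Hence
$$\sum_y|b(y(f^\circ\pm\delta))-b(yf^\circ)|\gtrsim\delta.$$
Repeat the Chernoff argument for (3.7), using both labels and $\delta\ge h^3$. With Lemmas 4 and 5, this gives $\|D\|\lesssim h^3+\|\ell\|_*$ on an overwhelming event.

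First let $f^\circ$ be the constant that minimizes the conditional risk at $x_0$. It has the sign of $G(x_0)$, and $|f^\circ|\gtrsim|G(x_0)|$. Also $\|\mathbf E\ell\|_*\lesssim h$. As in Proposition 1, there are no errors where $|G|\ge Rh$, for a large constant $R$.

Next let $x_0\in\Gamma$. Write $b(r)=c_1r_++c_2r_+^2+O(|r|^3)$, where $c_1>0$. Take
$$f^\circ=\frac{2G}{c_1\rho}+h^2\Psi(\xi_1),$$
with the second term cut off smoothly for $|\xi_1|\ge T$. If $\Psi$ has at most quadratic growth, the mean density of $Q[y(1-b(yf^\circ))]$ on $|\xi|\le T/2$ is
$$G-\rho_+b(f^\circ)+\rho_-b(-f^\circ)=-h^2\big(c_3\Psi+c_4\xi_1|\xi_1|\big)+O\big(h^3(1+|\xi|)^C\big).$$
Here $c_3=c_1\rho(x_0)/2$, and $c_4$ is a bounded constant.

Choose $\Psi$ to solve $(-1)^k\Psi^{(2k)}+c_3\Psi=-c_4r|r|$, by convolution with the even, exponentially decaying fundamental solution. Then $\Psi$ is odd, $C^1$ and of quadratic growth. The operator $(h^2-\Delta)^k$ maps the first term of $f^\circ$ to $O(h^{2k})$. Since $k\ge2$, we get $\|\mathbf E\ell\|_*\lesssim h^3$.

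On a bounded normal segment, $f^\circ/\xi_1\gtrsim h$. So errors occur only within distance $C\|D\|$ of $\Gamma$, in the original coordinates. By (3.2), the expected excess error is $O(h^6)$. □

## 4 Discussion

For smooth class densities in fixed dimension, the LUMs with $p>0$ form a single asymptotic method. The parameter $p$ only rescales $\lambda$, and the tail exponent $q$ has no first order effect. In particular, kernel DWD with parameter $\lambda$ agrees with the SVM with parameter $\lambda/2$, although every observation has a positive dual weight in DWD. In this regime, avoiding data piling brings no first order gain in accuracy.

The results concern periodic domains, integer Sobolev orders and deterministic choices of $\lambda$. They do not cover growing dimension or separable classes. For $k\ge3$ we have not determined whether $\omega_1$ and $\omega_2$ can both vanish. This does not affect the theorems, but it would affect the best choice of $\lambda$.

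In the proof, the stiffness of the restoring force is of order $a/\varepsilon$. This suggests that intermediate behaviour appears only when $p$ tends to zero like $\lambda^{1/(2k)}$. We leave that window open.

## Appendix

**Proof of Lemma 2.** A minimizer exists by weak compactness. Two minimizers differ by a bounded polynomial, hence by a constant, and finiteness of $I$ makes this constant zero. So $F$ is unique and odd. Also $F\to1$ at $+\infty$. By (2.2), $F\in C^{2k-2}$, and $F^{(2k-1)}$ has locally bounded variation. Conversely, by convexity, an admissible solution of (2.2) that equals $\mathrm{sgn}$ outside a compact set is the minimizer.

For $k=1$, take $F'=(L^2-r^2)_+/2$ with $L^3=3$. For $k=2$, take $F'=(L^2-r^2)_+^2/24$ with $L^5=45$. Both satisfy (2.2) and all the assertions. From now on let $k\ge3$.

*Step 1. Contacts are isolated.* Let $L$ be the first positive point at which $F=1$ and $F'=\dots=F^{(k-1)}=0$, with $L=\infty$ if there is none. Minimality gives $F=1$ beyond $L$. By Rolle's theorem, upper contacts cannot accumulate in $(0,L)$. Near a lower contact with $r>0$, the function $F^{(2k-1)}$ is strictly monotone, so that contact is isolated too. Thus $F$ is piecewise polynomial on $[0,L)$.

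*Step 2. A monotone count.* Let $N(r)$ be the number of sign changes in $(F'(r),\dots,F^{(2k)}(r))$, and put
$$M(r)=N(r)-\mathbf 1\{F'(r)<0\}.$$
These are defined off a discrete subset of $(0,L)$. The last entry has sign $(-1)^k$, so $M\equiv k\pmod 2$.

At an exceptional point, let $j$ be the number of leading zeros of the left limit vector. Let $N_-$ and $N_+$ count the sign changes of the left and right limit vectors, ignoring zeros. Taylor's formula gives $N\ge j+N_-$ just to the left, and $N=N_+$ just to the right. Only the entry $F^{(2k-1)}$ can jump.

- If $\mu$ has no positive atom there, any jump is towards the sign of the last entry. Then $N_+\le N_-$, and $N$ falls by at least $j$.
- At a positive atom, $N_+\le N_-+2$, $j\ge1$, and $F'$ changes from positive to negative. The change in $M$ is at most $1-j$.

So $M$ is nonincreasing. It decreases strictly at a multiple zero of $F'$, and at a local maximum of $F$ that carries no positive atom.

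Since $F$ is odd, $N(0+)$ counts the sign changes in $(F'(0),F'''(0),\dots,F^{(2k+1)}(0))$. Hence $M(0+)\le k$, and equality forces $F'(0)>0$.

*Step 3. The count equals $k$.* For $l<L$, let $F_l$ be an odd minimizer of (2.1) restricted to $[-l,l]$, with no boundary conditions. Extend it by polynomials of degree less than $k$. Then
$$(-1)^kF_l^{(2k)}=r\mathbf 1_{[-l,l]}-\mu_l\quad\text{on }\mathbb R,$$
for a finite contact measure $\mu_l$.

The contacts of $F_l$ are finite in number. Otherwise, as in Step 1, upper contacts would accumulate at a point of $(0,l]$, and $F_l$ would equal $1$ from that point on. It would then solve (2.2), giving $F_l=F$ and $L\le l$. So Step 2 applies to $F_l$, with count $M_l$.

The derivatives of orders $k,\dots,2k-2$ vanish at $l$. This gives $k-1$ sign changes just to the left of $l$. If $F_l'<0$ there, then $F_l(l)<1$, so
$$(-1)^kF_l^{(2k-1)}(l-)=\mu_l(\{l\})\le0,$$
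and there is one more sign change. In either case $M_l(l-)\ge k-1$. Parity and monotonicity now give $M_l=k$ throughout.

Let $l\uparrow L$. A subsequence of $F_l$ converges locally uniformly to an admissible function $F+g$ whose energy on $(-L,L)$ is at most $I(F)$. If $L=\infty$, then $g=0$ by uniqueness. If $L<\infty$, the energy difference is
$$\frac12\int_{-L}^L(g^{(k)})^2-\int_{[-L,L]}g\,d\mu ,$$
a sum of two nonnegative terms. So $g$ is an odd polynomial of degree less than $k$ that vanishes $\mu$-almost everywhere on $[-L,L]$. Since $F'$ has compact support, $r-\mu$ annihilates polynomials of degree at most $2k-2$. Testing it against $g^2/r$ gives $\int_{-L}^Lg^2=0$.

Thus $F_l\to F$. Away from contacts these functions are locally polynomials of fixed degree, so all derivatives converge there, and $M=k$. By Step 2, $F'(0)>0$, all zeros of $F'$ in $(0,L)$ are simple, and each local maximum there carries a positive atom.

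*Step 4. Positivity.* The function $\frac12(F(\cdot+t)+F(\cdot-t))$ is admissible, and it raises the second integral in (2.1) by $t^2$. The first variation in this direction gives
$$\|F^{(k)}(\cdot+t)-F^{(k)}\|_{L^2}^2\le2t^2.$$
Hence $\|F^{(k+1)}\|_{L^2}^2\le2$.

Let $F_{\rm hi}$ be the part of $F$ with angular frequencies outside $[-1,1]$. By Cauchy–Schwarz,
$$\|F_{\rm hi}^{(j)}\|_\infty^2\le\frac2{\pi(2k+1-2j)}\qquad(j=0,2).$$
Bernstein's inequality for band-limited functions, applied to $F-F_{\rm hi}$, now gives
$$\|F''\|_\infty\le1+\sqrt{2/(7\pi)}+\sqrt{2/(3\pi)}<16/9 .$$

Suppose $F\le0$ somewhere on $(0,\infty)$. By Step 3, $F$ first rises to $1$, at a point $r_1$. It later has a local minimum $r_*$ with $F(r_*)\le0$. The bound on $F''$ gives $r_1>1$, $r_*-r_1\ge3/2$, and $1-F(r_*+t)\ge1-8t^2/9$. Consequently
$$I(F)\ge2r_*\int(1-8t^2/9)_+\,dt=2\sqrt2\,r_*>7.$$

For comparison, take
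$$H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac2x+\sum_{j\ne0}\frac{\mathrm{sgn}\,j}{(x-j)^2}\Big).$$
Vaaler [20] shows that $|H|\le1$, and that the Fourier transform of $H'/2$, with kernel $e^{-2\pi itx}$, is
$$\big(\pi t(1-|t|)\cot\pi t+|t|\big)\mathbf 1_{|t|<1}.$$
This transform lies in $[0,1]$ and equals $1-\pi^2t^2/3+O(|t|^3)$ near zero. The series gives $H-\mathrm{sgn}=O(|x|^{-3})$. It follows that $\int(|x|-xH)=1/6$. With Plancherel's theorem,
$$I\big(H(\cdot/2\pi)\big)\le\frac2{\pi(2k-1)}+\frac{2\pi^2}3<7.$$
This contradicts minimality. So $F>0$ on $(0,\infty)$. All contacts in $(0,L)$ are therefore upper contacts, and Step 3 gives the remaining assertions. □

**Proof of Lemma 3.** Test (2.2) against a fixed bump translated far from the origin. This shows that every cell with $|\xi_1|$ large meets $S$. By (3.4) with constant weight, $\mathfrak a$ controls the $H^k$ norm on $\mathcal V$. So $\mathcal V$ is a Hilbert space with continuous point evaluations. This gives the existence and uniqueness of $\Phi$, and hence its symmetries.

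Test the equation for $\Phi$ with $\Phi/(\chi^2+t)$, where $t>0$. Since $\Phi$ vanishes on each contact plane, the plane terms are nonnegative. Absorb the derivatives of the weight as in Lemma 4, and let $t\downarrow0$. We obtain
$$\sum_{j\le k}\int\chi^{-2}|\nabla^j\Phi|^2+\sum_j\gamma_j\int_{\xi_1=r_j}\chi^{-2}(\partial_1\Phi)^2<\infty.$$
This proves the decay assertions.

Choose standard smooth cutoffs $\zeta_n\uparrow1$, compactly supported in $\{|\xi_1|<L\}$. Then $\|\zeta_nv-v\|\to0$. For finite $L$ this uses Hardy's inequality, since $v$ vanishes for $|\xi_1|\ge L$. The same holds for $\Phi/\chi$.

Testing the equation for $v$ with $\zeta_n\chi v$ shows that $\sum_j\gamma_j\int_{\xi_1=r_j}\chi(\partial_1v)^2<\infty$. We may therefore pass to the limit in
$$\mathfrak a(v,\zeta_n\Phi)=\ell(\zeta_n\Phi),\qquad\mathfrak a(\Phi,\zeta_nv)=v(0).$$
The left sides have the same limit, so $v(0)=\ell(\Phi)$.

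Finally take $v=F'(\xi_1)$. Differentiating (2.2) and using the definition of $\gamma_j$ gives $\mathfrak a(v,\varphi)=\int\varphi$ on $\mathcal V_0$. Hence $F'(0)=\int\Phi$. □

**Proof of Lemma 6.** Let $\mathcal B(r)=\int_{-\infty}^rb$. Define $F_\kappa$ as the minimizer of
$$I(f)+\kappa\int\mathcal B(|f|)$$
over functions equal to $\mathrm{sgn}$ outside $(-T,T)$, without the constraint $|f|\le1$. It is unique and odd, and its optimality condition is the stated equation.

(i) and (ii). Cutting off $F-\mathrm{sgn}$ shows that the minimum is at most $I(F)+o(1)$. By Lemma 1, $\mathcal B(1+t)\gtrsim\min(t^2,t)$ for $t\ge0$. Hence
$$T(|f|-1)_+\le\tfrac\kappa2\mathcal B(|f|)+CT^2/\kappa.$$
Let $\pi_1$ denote truncation to $[-1,1]$. Since $T^3/\kappa\to0$,
$$\frac12\int(F_\kappa^{(k)})^2+\int\big(|r|-r\,\pi_1(F_\kappa)\big)+\frac\kappa2\int\mathcal B(|F_\kappa|)\le I(F)+o(1).$$
Every local weak limit therefore minimizes (2.1) and equals $F$. On unit intervals in $\{|r|\ge R\}$, the $L^1$ norm of $F_\kappa-\mathrm{sgn}$ is at most $C/R+o(1)$. Interpolation then gives uniform convergence on $\mathbb R$.

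In particular, $\mu_\kappa$ is eventually nonnegative on $(0,T)$ and zero near the origin. For a bump $\varphi$ of fixed shape,
$$\int\varphi\,d\mu_\kappa=\int r\varphi-(-1)^k\int F_\kappa\varphi^{(2k)}=\int r\varphi+O(1).$$
This proves (ii) and the weak convergence of $\mu_\kappa$. The equation then gives $|F_\kappa^{(j)}(r)|\lesssim1+|r|$ for $j\le2k-1$ and $|r|\le T-2$. Convergence in $C^{2k-2}_{\rm loc}$ follows by compactness. Near zero, $F_\kappa$ is a polynomial of fixed degree, so it converges in $C^1$ there.

(iii) If $p<\infty$, put $o_m=\sup\beta_\kappa$, which tends to zero by (i). Lemma 1 gives
$$|b(F_\kappa\pm\delta)-\beta_\kappa|\gtrsim\min(\delta,\beta_\kappa)\ge\frac{\delta\beta_\kappa}{\delta+o_m}.$$
Integrating over $J$ proves the assertion.

Now let $p=\infty$. We have $|F_\kappa''|\lesssim T$ near $J$. For $k\ge2$ this was just shown, and for $k=1$ it holds because $F_\kappa=F$ for large $m$.

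Where $F_\kappa>1$, the density $\mu_\kappa$ equals $\kappa$. By (ii), each component of this set has length $O(T/\kappa)$. Hence $F_\kappa\le1+O(T^3/\kappa^2)<1+\delta$ on $J$. So $b(F_\kappa-\delta)=0$, which proves the assertion with the minus sign.

For the plus sign, there is a critical point with $F_\kappa\ge1$ within distance $O(T/\kappa)$ of the middle third of $J$. Around it, $F_\kappa>1-\delta$ on an interval of length $\gtrsim\sqrt{\delta/T}$. Therefore
$$\kappa\int_J\big(b(F_\kappa+\delta)-\beta_\kappa\big)\ge c'\kappa\sqrt{\delta/T}-CT\ge1$$
for large $m$. □
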